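# THE EXACT WORST-CASE COST OF MAP DENOISING FOR A WIDE CLASS OF NOISE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thresholding rules and variational denoisers are commonly derived as MAP estimates, which minimize the negative log-likelihood plus a penalty. In white Gaussian noise a suitable penalty reproduces the posterior mean, so this form costs nothing. We study its cost for other i.i.d. noises with positive continuous densities, when the penalty may be tailored to the signal distribution. Some penalty always achieves at most twice the minimum mean square error. In the worst case over signal distributions, this factor 2 is exact in every dimension for Cauchy and Student noise. It is also exact, as the dimension grows, for exponential power noise with any exponent $0<\beta<3$ other than 2. Finally, when shifts of the noise have finite Kullback–Leibler divergence, every continuous separable data term not equivalent to the log-likelihood can lose a factor exponential in the dimension, whatever the penalty.

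## 1 Introduction

Leporini and Pesquet [7] obtained soft, hard and double thresholding of wavelet coefficients from a single Maximum *A Posteriori* (MAP) criterion, by varying the prior and the noise distribution. This raises the question of how much the MAP form can achieve once the penalty is left entirely free. The observation model is

$$Y=X+Z\in\mathbb R^K,$$

where $X$ has distribution $\nu$ and is independent of $Z$. The components of $Z$ are i.i.d. with a known, positive, continuous density $f=e^{-\rho}$. Put

$$c(y,x)=\sum_{k}\rho(y_k-x_k).$$

A *MAP estimator* is a measurable map $\hat x$ such that, for some penalty $J:\mathbb R^K\to\mathbb R\cup\{+\infty\}$, $\hat x(y)$ is the unique minimizer of $c(y,\cdot)+J$ for almost every $y$. The penalty need not be convex or separable, and it may depend on $\nu$ in any way.

Let $\bar x(y)$ be the posterior mean and $\mathrm{mmse}(\nu)$ its mean square error. We study

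$$\Gamma_K=\sup_{\nu}\ \inf_{\hat x\ \mathrm{MAP}}\ \frac{E|\hat x(Y)-X|^2}{\mathrm{mmse}(\nu)},\qquad \Gamma_\infty=\sup_K\Gamma_K,$$

where $|\cdot|$ is the Euclidean norm and $\nu$ ranges over non-Dirac distributions with finite second moment. Since priors and penalties are arbitrary, it does not matter whether the noise is i.i.d. in time or in an orthonormal wavelet basis.

The choice $J=-\log\nu$ is known to distort the model [10]. Gribonval [5] showed that in Gaussian noise another penalty gives exactly the posterior mean, so that $\Gamma_K=1$. Gribonval and Nikolova [6] kept the quadratic data term and changed the noise. They found that the representation survives for scalar log-concave noise but fails, for instance, for multivariate Laplace noise, and they asked what other data terms could achieve. A related equivalence holds asymptotically in regression with i.i.d. log-concave signals [1]. To our knowledge, the size of the loss when exact representation fails has not been determined.

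We prove that $\Gamma_K\le2$ always, and that $\Gamma_K=2$ for a class of heavy-tailed noises containing the Cauchy law. Our main result concerns the exponential power distribution $\mathcal{EPD}(\alpha,\beta)$, for which $\rho(z)=|z/\alpha|^\beta+\text{const}$:

$$\Gamma_\infty=\begin{cases}1&\text{if }\beta=2,\\ 2&\text{if }0<\beta<3,\ \beta\neq2.\end{cases}$$

An arbitrarily small change of the Gaussian exponent thus brings the full worst-case loss of 3 dB. We then show that the log-likelihood is essentially the only separable data term whose loss stays bounded as $K$ grows.

## 2 Connections between MAP estimation and the posterior mean

Two elementary facts are used throughout. First, write $x^j=\hat x(y^j)$ for points $y^1,\dots,y^r$ outside a null set, and put $y^{r+1}=y^1$. Adding the optimality conditions eliminates $J$ and gives

$$\sum_{j=1}^r\big[c(y^{j+1},x^j)-c(y^j,x^j)\big]\ge0. \tag{1}$$

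A set of pairs $(y,x)$ satisfying (1) is called *cyclically monotone* [12]. For $r=2$ the inequality reads

$$c(y',x)-c(y,x)\ \ge\ c(y',x')-c(y,x'). \tag{2}$$

Second, freeze some of the observations. For almost all frozen values, the remaining components of $\hat x$ form a MAP estimator in lower dimension, because the frozen terms can be absorbed into the penalty on the range of $\hat x$. Padding a prior with a known coordinate therefore shows that $\Gamma_K$ is nondecreasing in $K$.

**Proposition 1** *For every $\nu$ with finite second moment, some MAP estimator has risk at most $2\,\mathrm{mmse}(\nu)$.*

*Proof.* Let $X_1,X_2,\dots$ be i.i.d. with law $\nu$, and let $T_1<T_2<\cdots$ be the points of an independent unit-rate Poisson process. Put $J(x)=\min\{\log T_j:X_j=x\}$, with $\min\emptyset=+\infty$. Let $p$ be the density of $Y$.

For fixed $y$, the pairs $(T_je^{c(y,X_j)},X_j)$ form a Poisson process with intensity $p(y)\,dt\otimes\nu(dx\,|\,y)$. Its first point is almost surely unique, and its mark has law $\nu(\cdot\,|\,y)$. That mark is the minimizer of $c(y,\cdot)+J$. Averaged over $J$, the risk is thus the mean square distance between two conditionally independent posterior draws, which is $2\,\mathrm{mmse}(\nu)$. By Fubini's theorem, some realization of $J$ has an almost everywhere unique minimizer and a risk no larger. □

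This argument combines known ideas: sampling by perturbed maximization [11], its Poisson form [8], and the 3 dB cost of posterior sampling [2]. The main work below is to show that no better design of $J$ improves on it. We first identify when there is no loss at all. Write $\psi=\rho'$.

**Proposition 2** *If $\rho$ is $C^2$ and $K\ge2$, then $\Gamma_K=1$ if and only if the noise is Gaussian.*

*Proof.* Sufficiency is the result of [5]; see also [6, Prop. 3]. Conversely, suppose $\Gamma_2=1$ and take a prior on the two points $0$ and $(a,b)$. Then $\bar x=q\cdot(a,b)$, where $q(y)$ is the posterior probability of the second point.

A sequence of MAP estimators converges to $\bar x$ in mean square, and along a subsequence almost everywhere. By continuity, $\bar x$ satisfies (1) everywhere. Applying (1) along a closed curve, in both directions, shows that the field $(\psi(y_i-\bar x_i(y)))_{i=1,2}$ has zero curl:

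$$a\,\psi'(y_1-qa)\,[\psi(y_2)-\psi(y_2-b)]=b\,\psi'(y_2-qb)\,[\psi(y_1)-\psi(y_1-a)].$$

By varying the prior weights, this holds for all $q\in(0,1)$ and all $y,a,b$. Choose $y_2$ with $\psi'(y_2)\ne0$, divide by $b$ and let $b\to0$. We find that $\psi'(y_1-qa)$ does not depend on $q$. Hence $\psi'$ is constant. □

The condition $K\ge2$ matters. If $K=1$ and $\rho$ is $C^1$ and strictly convex, then $\bar x$ is nondecreasing [6]. Set

$$\Phi(y)=\int_0^y\psi(t-\bar x(t))\,dt,\qquad J(x)=\sup_y\,[\Phi(y)-\rho(y-x)].$$

The supremum is attained at $y$ exactly when $x=\bar x(y)$, so $\bar x$ is a MAP estimator. For $\mathcal{EPD}$ noise with $\beta>1$, any loss must therefore come from dependence between signal components.

## 3 Heavy-tailed noise distributions

With heavy tails, the full loss already occurs for one coefficient.

**Proposition 3** *Assume that $\rho$ is strictly concave on some half-line $[z_0,\infty)$ and that $\rho(z)/z\to0$ as $z\to+\infty$. Then $\Gamma_K=2$ for every $K$. This applies to Cauchy noise, Student noise, and $\mathcal{EPD}(\alpha,\beta)$ noise with $\beta<1$.*

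*Proof.* It suffices to treat $K=1$. The assumptions imply that $f$ decreases on $[z_0,\infty)$ and that $f(t+w)/f(t)\to1$ as $t\to\infty$, for fixed $w$. Let $I=[t,t+w]$ and

$$\nu\ \propto\ \delta_0+f(t)\,\mathbb I_I(x)\,dx. \tag{3}$$

We compute risks with this unnormalized prior, in units of $f(t)t^2w$. Let $\theta_w$ be the probability that $U+Z\in[0,w]$ when $U$ is uniform on $[0,w]$. Then $\theta_w\to1$ as $w\to\infty$. The estimator $(t/2)\mathbb I_I(y)$ shows that

$$\limsup_{t\to\infty}\ \mathrm{mmse}(\nu)\le\tfrac14+\tfrac14\theta_w+(1-\theta_w). \tag{4}$$

Fix $\eta\in(0,1/2)$ and let $\hat x$ be a MAP estimator. Suppose first that $x=\hat x(y)\in[\eta t,(1-\eta)t]$ at some $y\in I$ outside the exceptional null set. Take $y'\in[t-w/\eta^2,t)$ and $x'=\hat x(y')$. By (2),

$$\rho(y-x)-\rho(y'-x)\le\rho(y-x')-\rho(y'-x').$$

For large $t$ we have $y'-x\ge z_0$, so strict concavity excludes $x'<x$. Hence $\hat x\ge\eta t$ almost everywhere on an interval of length $w/\eta^2$ on which $f\ge f(t)$. The atom at $0$ then contributes at least one unit of risk.

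Otherwise, for almost every $y\in I$, either $\hat x(y)<\eta t$ or $\hat x(y)>(1-\eta)t$. In the first case the uniform part of (3) suffers an error of at least $(1-\eta)t$. In the second case the atom does. The risk is therefore at least

$$\frac{(1-\eta)^2}{f(t)w}\int_I\min\Big\{f(y),\ f(t)\int_If(y-x)\,dx\Big\}dy\ \ge\ (1-\eta)^2\,\theta_w\,\frac{f(t+w)}{f(t)}.$$

Compare with (4), and let $t\to\infty$, then $w\to\infty$, then $\eta\to0$. □

By the freezing argument, the same lower bound holds in dimension $K$ for signals with i.i.d. components, even against nonseparable penalties.

## 4 Exponential power noise distributions

We now state the main result.

**Proposition 4** *For $\mathcal{EPD}(\alpha,\beta)$ noise with $0<\beta<3$ and $\beta\ne2$, we have $\Gamma_K\to2$ as $K\to\infty$.*

Proposition 3 covers $\beta<1$. By scaling we may take $\alpha=1$, and from now on $1\le\beta<3$.

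The proof has two stages. We first hide many copies of a small denoising problem inside a rare signal that is only just detectable, in the sense of Stein's lemma [3]. To detect this signal, a MAP estimator must reproduce the likelihood of the small problem on average. We then show that, for suitable small problems, this forces it to behave like a posterior draw.

**Lemma 1** *Let $\nu$ be a finitely supported, non-Dirac prior on $\mathbb R^L$, with observation density $p$, posterior mean $\bar x$ and $e=\mathrm{mmse}(\nu)$. There is a random probability measure $M$ on $\mathbb R^L\times\mathbb R^L$ with the following properties, where $(Y,\hat X)$ has law $EM$.*

*(i) Almost surely, $M$ has first marginal $p$ and cyclically monotone support. If $L=1$, any two points of the support also satisfy $(y-y')(x-x')\ge0$.*

*(ii) $E|\hat X-\bar x(Y)|^2\le(\Gamma_\infty-1)\,e$.*

*(iii) For every $u\in\mathbb R^L$, almost surely,*

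$$E\big[c(Y+u,\hat X)-c(Y,\hat X)\,\big|\,Y\big]\ge\log p(Y)-\log p(Y+u).$$

*Proof. Step 1: the prior.* Fix a large integer $m$ and put $\delta=1/m$. The signal $\boldsymbol X$ consists of $n$ blocks of length $L$ and of $nm$ reference coordinates. Under $H_0$ it is zero. Under $H_1$ the blocks are i.i.d. with law $\nu$ and the reference coordinates equal 1.

Let $P_0,P_1$ be the corresponding laws of the observation $\boldsymbol Y$, and write $\mathrm{KL}(P_1\|P_0)=nD$. The log-likelihood ratios of one block and of one reference coordinate are

$$\ell(y)=\log p(y)+c(y,0),\qquad \ell_0(t)=\rho(t)-\rho(t-1).$$

Give $H_1$ the prior probability $\varepsilon=\exp(-n(D-\delta))$.

Consider the test that accepts $H_1$ when the total log-likelihood ratio exceeds $n(D-\delta/2)$. Its miss probability tends to 0 by the law of large numbers. Its false alarm probability is at most $\exp(-n(D-\delta/2))=o(\varepsilon)$. Use the posterior mean under $H_1$ when the test accepts, and zero otherwise. All squared errors are $O(n)$, so the minimum mean square error is at most $\varepsilon n(e+o(1))$ as $n\to\infty$. By definition of $\Gamma_\infty$, there are MAP estimators $\hat x$ with

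$$E_1|\hat x-\boldsymbol X|^2\le n(\Gamma_\infty e+o(1)),\qquad P_0(|\hat x|>1)=O(n\varepsilon). \tag{5}$$

*Step 2: the random measure.* Under $H_1$, choose a block uniformly and condition on its index and on all observations outside it. Let $M_{m,n}$ be the conditional joint law of the observation and the estimate in that block. By the freezing argument, it has first marginal $p$ and cyclically monotone support.

If $L=1$, the support is also nondecreasing. Indeed, if $y<y'$ and $x>x'$, convexity of $\rho$ shows that exchanging the two estimates does not increase the total criterion, contrary to uniqueness.

The blocks are independent under $H_1$, so (5) gives (ii) for $M_{m,n}$ up to $o(1)$. In particular these random measures are tight. Take a limit in distribution along subsequences, first as $n\to\infty$ and then as $m\to\infty$, and call it $M$. Property (i) is preserved under weak limits, and (ii) follows by lower semicontinuity.

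For later use, let $(Y_0,\hat X_0)$ be the observation and estimate at a uniformly chosen reference coordinate, under $H_1$. By (5) and Proposition 1,

$$\limsup_n E(\hat X_0-1)^2\le 2e/m. \tag{6}$$

*Step 3: a perturbation of the data.* Write $\Delta_uF(y)=F(y+u)-F(y)$. Fix $u$, a number $\eta>0$, and a continuous, compactly supported $g:\mathbb R^L\to[0,1]$. Put $g_0=\mathbb I_{[0,1]}$. For $s=\pm1$, the number $E[g_0\Delta_s\ell_0(Y_0)]$ is nonzero and has the sign of $s$. We can thus choose $s$ and $\theta\ge0$, independently of $m$, such that

$$E[g\,\Delta_u\ell(Y)]+\theta\,E[g_0\,\Delta_s\ell_0(Y_0)]=-\eta. \tag{7}$$

Here and below, $g$ and $g_0$ are evaluated at $Y$ and $Y_0$.

Let $\tau=3\delta/\eta$. Starting from $\boldsymbol Y\sim P_1$, form $\boldsymbol Y'$ by independent moves:

- each block $y$ is shifted by $u$ with probability $\tau g(y)$;
- each reference coordinate $t$ is shifted by $s$ with probability $\tau\theta g_0(t)/m$.

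The law $Q$ of $\boldsymbol Y'$ is a product. Relative to $P_1$, its factors have densities $1+O(\tau)$ for blocks and $1+O(\tau/m)$ for reference coordinates. Hence, by (7), for large $m$,

$$\mathrm{KL}(Q\|P_0)=n\big(D-\tau\eta+O(\tau^2)\big)\le n(D-2\delta).$$

The law of large numbers for $\log(dQ/dP_0)$, together with (5), now gives

$$Q(|\hat x|>1)\le o(1)+\exp\big(n(D-3\delta/2)\big)\,O(n\varepsilon)\longrightarrow0.$$

Apply (2) to $\boldsymbol Y$ and $\boldsymbol Y'$. These vectors differ only in coordinates lying in a fixed compact set, and $\rho$ is locally Lipschitz. So, with probability tending to one,

$$c(\boldsymbol Y',\hat x(\boldsymbol Y))-c(\boldsymbol Y,\hat x(\boldsymbol Y))\ \ge\ c(\boldsymbol Y',0)-c(\boldsymbol Y,0)-O(\sqrt n).$$

After division by $n$, the right side converges in probability to a constant. The left side is bounded in absolute value by $C(1+|\hat x(\boldsymbol Y)|^2/n)^{(\beta-1)/2}$, with $C$ independent of $n$. This bound is uniformly integrable by (5), because $\beta<3$. Taking expectations and dividing by $\tau$, we obtain

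$$\begin{aligned}E[g\,\Delta_uc(Y,\hat X)]&+\theta E[g_0\,\Delta_s\rho(Y_0-\hat X_0)]\\ &\ge E[g\,\Delta_uc(Y,0)]+\theta E[g_0\,\Delta_s\rho(Y_0)]-o(1),\end{aligned}$$

where the differences act on the observation only.

Now pass to the two limits of Step 2. The integrands grow less than quadratically in the estimate, so they remain uniformly integrable. By (6), $\hat X_0$ may be replaced by 1. Using (7) and the definitions of $\ell$ and $\ell_0$, we get

$$E[g\,\Delta_uc(Y,\hat X)]\ge-E[g\,\Delta_u\log p(Y)]-\eta.$$

Since $g$ and $\eta$ are arbitrary, (iii) follows. □

*Proof of Proposition 4 for $\beta=1$.* Fix $\eta\in(0,1/3)$ and $A\ge2$. Apply Lemma 1 with $L=1$ and

$$\nu=(1-\pi)\delta_0+\pi\delta_A,\qquad \pi/(1-\pi)=\eta\exp(-A).$$

The posterior probability $q(y)$ of $A$ is nondecreasing. It satisfies $q\le\eta$ and $q(y-h)\ge\exp(-2h)q(y)$ for $h\ge0$, and it is constant on $[A,\infty)$. On $(0,A)$ we have $(-\log p)'=1-2q$.

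Take $u=-\eta$ in (iii). For almost every $y\in(\eta,A)$,

$$E\big[\,|y-\eta-\hat X|-|y-\hat X|\ \big|\ Y=y\big]\ge-\eta+2\eta\,q(y-\eta).$$

The integrand equals $-\eta$ when $\hat X\le y-\eta$, and it never exceeds $\eta$. Therefore

$$P(\hat X>y-\eta\mid Y=y)\ge q(y-\eta).$$

By (i), the conditional law of $\hat X$ is stochastically nondecreasing in $y$. Comparing each $y>A$ with a point of $(A-\eta,A)$, we conclude that for almost every $y>(1-\eta)A$,

$$P\big(\hat X>(1-2\eta)A\mid Y=y\big)\ge\exp(-4\eta)\,q(y).$$

Finally, $\bar x\le\eta A$, $q(y)p(y)=\pi f(y-A)$ and $e\le\pi A^2$. Thus (ii) yields

$$\Gamma_\infty-1\ge\exp(-4\eta)(1-3\eta)^2\,P(Z_1>-\eta A).$$

Let $A\to\infty$ and then $\eta\to0$. □

*Proof of Proposition 4 for $1<\beta<3$, $\beta\ne2$.* Apply Lemma 1 with $L=2$ and $\nu$ uniform on the two points $\pm a\mathbf 1$, where $\mathbf 1=(1,1)$. Let $q(y)$ be the posterior probability of $a\mathbf 1$. Let $\Sigma$ be the support of $M$, and put $V=\int|x|^2dM$, so that $EV<\infty$.

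*Step 1: a potential.* We claim that

$$|x|\le C_R(1+\sqrt V)\quad\text{whenever }(y,x)\in\Sigma,\ |y|\le R. \tag{8}$$

By symmetry, suppose that $x_1\ge|x_2|$ and that $x_1$ is large in terms of $R$. For $y'\in y+[1,2]\times[0,\frac14]$ we have $c(y',x)-c(y,x)\le-\frac12x_1^{\beta-1}$. By (2), every $(y',x')\in\Sigma$ with such a $y'$ has $1+|x'|\ge x_1/C_R$. These $y'$ have $p$-mass bounded below in terms of $R$, which proves (8).

Since $\Sigma$ is closed and $p>0$, it follows that $\Sigma$ projects onto all of $\mathbb R^2$. Following the classical construction [12], define $\Phi(y)$ as the infimum of

$$\sum_{j=1}^r[c(y^{j+1},x^j)-c(y^j,x^j)]$$

over chains $(y^j,x^j)\in\Sigma$ with $y^1=0$ and $y^{r+1}=y$. By (1), $\Phi$ is finite, $\Phi(0)=0$, and

$$\Phi(y')-\Phi(y)\le c(y',x)-c(y,x)\quad\text{for }(y,x)\in\Sigma,\ y'\in\mathbb R^2. \tag{9}$$

By (8), $\Phi$ is locally Lipschitz, with integrable Lipschitz constants. Wherever it is differentiable, (9) gives $\partial_i\Phi(y)=\psi(y_i-x_i)$. As $\psi$ is injective, $\Sigma$ is almost everywhere the graph of a random map $\hat x$.

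Letting $u\to0$ in (iii), in both directions along each axis, gives for almost every $y$

$$E\,\psi(y_i-\hat x_i(y))=-\partial_i\log p(y)=q(y)\psi(y_i-a)+(1-q(y))\psi(y_i+a). \tag{10}$$

Consequently $E\Phi=-\log p+\log p(0)$.

*Step 2: all estimates lie on a segment.* Let $\mathcal C$ be the second projection of $\Sigma$. For $\sigma\in\{-1,1\}^2$ and $t\ge1$, put

$$h(\sigma)=\sup_{x\in\mathcal C}\langle\sigma,x\rangle,\qquad G_t=\frac{\Phi(t\sigma)-c(t\sigma,0)}{\psi(t)}.$$

For fixed $x$, we have $[c(t\sigma,x)-c(t\sigma,0)]/\psi(t)\to-\langle\sigma,x\rangle$ as $t\to\infty$. Hence (9) gives $\limsup G_t\le-h(\sigma)$. Also, $-\log p$ is within $\log2$ of $\min_\pm c(\cdot,\pm a\mathbf 1)$, so $EG_t\to-a|\sigma_1+\sigma_2|$.

Treating the cases $|z|\le t$ and $|z|>t$ separately, one checks that

$$|t-z|^\beta-|z|^\beta-t^\beta\le Ct^{\beta-1}(1+z^2)\qquad(t\ge1).$$

With (9) at $y=0$ and (8), this shows that $G_t\le C(1+V)$. The reverse Fatou lemma then gives

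$$Eh(\sigma)\le a|\sigma_1+\sigma_2|.$$

For $\sigma=(1,-1)$, the nonnegative width $h(\sigma)+h(-\sigma)$ thus vanishes almost surely, so $x_1-x_2$ is constant on $\mathcal C$. For $\sigma=\pm\mathbf 1$, we see that $\mathcal C$ is bounded. Its closed convex hull is therefore a random segment $[x^-,x^+]$ parallel to $\mathbf 1$, with upper endpoint $x^+$.

*Step 3: the segment is not random.* Fix $y_1$ outside a null set, and let $y_2$ increase to $+\infty$ along a sequence on which (10) holds. By (2) and strict convexity, $\hat x_2(y)$ is nondecreasing. By Step 2, so is $\hat x_1(y)$.

The limit of $\hat x(y)$ is $x^+$. Indeed, for any $(y',x')\in\Sigma$, inequality (2) bounds $c(y,\hat x(y))-c(y,x')$ from above. This difference would tend to $+\infty$ if $x_2'>\lim\hat x_2(y)$.

Since $q(y)\to1$, monotone convergence in (10) gives

$$E\,\psi(y_1-x_1^+)=\psi(y_1-a).$$

By continuity this holds for all $y_1$. Taking $y_1=a\pm\epsilon$ and subtracting,

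$$E\big[\psi(a+\epsilon-x_1^+)-\psi(a-\epsilon-x_1^+)\big]=2\beta\epsilon^{\beta-1}.$$

If $\beta<2$, divide by the right side. The integrand then lies in $[0,1]$ and tends to the indicator of $\{x_1^+=a\}$ as $\epsilon\to0$. If $\beta>2$, divide by $2\epsilon$. Fatou's lemma then gives $E|a-x_1^+|^{\beta-2}=0$.

In both cases $x_1^+=a$ almost surely. The symmetric arguments give $x^+=a\mathbf 1$ and $x^-=-a\mathbf 1$.

*Step 4: only the endpoints are used.* We now have $\hat x(y)=s(y)\mathbf 1$ with $|s(y)|\le a$. Suppose $|y_1|,|y_2|>a$ and $y_1\ne y_2$. The planar arc

$$s\longmapsto\big(\psi(y_1-s),\psi(y_2-s)\big),\qquad |s|\le a,$$

has slope $|(y_2-s)/(y_1-s)|^{\beta-2}$. This slope is strictly monotone because $\beta\ne2$. The interior of the arc therefore lies strictly on one side of its chord. By (10), the mean of the random point with parameter $s(y)$ lies on the chord. Hence $|s(y)|=a$ almost surely, for almost every such $y$.

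Finally, let $a\to0$. Then $E|\hat X|^2=2a^2(1-o(1))$. Since $q(Y)\to1/2$ in probability, $E|\bar x(Y)|^2=o(a^2)$. As $e\le2a^2$, property (ii) gives $\Gamma_\infty\ge2$. Proposition 1 and the monotonicity of $\Gamma_K$ complete the proof. □

Note that Steps 2–4 show that $-\log p$ can be written as an average of MAP potentials only in a very restricted way. The related question of when such potentials form a convex set is settled, for smooth costs, in [4].

## 5 Choice of the data term

One might try to avoid the loss by changing the data term, for example by using penalized least squares under non-Gaussian noise. The next result shows that this can be far worse. Its mechanism is that of mismatched decoding [9], except that the estimate may now be any point of $\mathbb R^K$.

**Proposition 5** *Assume that $\mathrm{KL}(f\|f(\cdot-a))<\infty$ for every $a$. Let $\phi:\mathbb R\to\mathbb R$ be continuous and not of the form $\lambda\rho(z)+bz+b'$ with $\lambda>0$. Then there is $\kappa>0$ and, for all large $K$, a two-point prior $\nu$ such that every estimator given almost everywhere by the unique minimizer of*

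$$\sum_k\phi(y_k-x_k)+J(x)$$

*has risk at least $\exp(\kappa K)\,\mathrm{mmse}(\nu)$, whatever $J$.*

For the excluded functions $\phi$, these estimators are exactly the MAP estimators, and Proposition 1 applies.

*Proof.* If $\phi$ is affine, the estimator is constant, and the uniform prior on $\{0,\mathbf 1\}\subset\mathbb R^K$ suffices. Otherwise, for $v\in\mathbb R^2$ with nonzero entries, put

$$\ell_v(y)=\sum_{i=1}^2[\rho(y_i)-\rho(y_i-v_i)],\qquad S_v(y)=\sum_{i=1}^2[\phi(y_i)-\phi(y_i-v_i)].$$

Suppose that $S_v=\lambda_v\ell_v+\text{const}$ with $\lambda_v\ge0$ for every such $v$. Because $f$ is a density, $\rho(z)-\rho(z-a)$ is nonconstant for $a\ne0$. So $\lambda_v$ is determined by either entry of $v$ alone, and is a constant $\lambda$. Then $\phi-\lambda\rho$ has constant increments and is affine, which is excluded. We fix a $v$ for which the supposition fails.

Consider bounded, compactly supported functions $\sigma$ with $\int\sigma=0$. The pairs $(\int\sigma\ell_v,\int\sigma S_v)$ form either the whole plane or a line of negative slope. We may therefore choose $\sigma$ with

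$$\int\sigma\ell_v<0<\int\sigma S_v.$$

Let $p_0$ and $p$ be the densities of $Z$ and $v+Z$ in $\mathbb R^2$, and put $D=\mathrm{KL}(p\|p_0)$. For small $\tau>0$, $p'=p+\tau\sigma$ is a density, and $\mathrm{KL}(p'\|p_0)\le D-3\delta$ for some $\delta>0$.

Take $K=2n$; odd dimensions follow by padding. Give the signal $\boldsymbol v=(v,\dots,v)$ probability $\varepsilon=\exp(-n(D-\delta))$, and give the remaining probability to $0$. The likelihood ratio test with threshold $n(D-\delta/2)$ and Chernoff's bound show that $\mathrm{mmse}(\nu)\le\varepsilon\exp(-\kappa'n)$ for some $\kappa'>0$ and all large $n$.

Couple $\boldsymbol Y\sim p^{\otimes n}$ and $\boldsymbol Y'\sim p'^{\otimes n}$ independently across blocks, so that two blocks differ only when both lie in the support of $\sigma$. Suppose that

$$\|\hat x(\boldsymbol Y)-\boldsymbol v\|_\infty\le\eta\quad\text{and}\quad\|\hat x(\boldsymbol Y')\|_\infty\le\eta.$$

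For small $\eta$, inequality (2) for $\phi$ and uniform continuity give

$$\frac1n\sum_j[S_v(Y_j')-S_v(Y_j)]\le\frac\tau2\int\sigma S_v.$$

By the law of large numbers, this event has probability tending to zero. So for large $n$, one of the two suppositions fails with probability at least $1/3$.

If it is the first, the risk is at least $\varepsilon\eta^2/3$. If it is the second, a change of measure shows that $\|\hat x\|_\infty>\eta$ has probability at least $\frac14\exp(-n(D-2\delta))\ge\varepsilon$ under the zero signal. In both cases the risk is at least a constant times $\varepsilon$. □

## 6 A denoising example

We return to the Cauchy noise of [7] and take the prior (3). A coefficient is almost always zero, and occasionally lies in a distant band $I$. An observation in $I$ is about as likely to be an outlier as a true coefficient.

Let $t\to\infty$ and then $w\to\infty$, with the units of Section 3. The rule that halves observations in $I$ and discards all others has limiting risk $1/2$, which is optimal by Proposition 1 and the proof of Proposition 3. The double thresholding rule that keeps observations in $I$ has limiting risk 1. So does the rule that discards everything.

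The proof of Proposition 3 shows that no penalty achieves a smaller limiting risk than 1. A MAP estimator that halves a large coefficient must also return large values throughout a much wider band below it. The keep-or-discard behaviour is thus imposed by the Cauchy likelihood, and no change of prior removes it.

## 7 Conclusion

With the true likelihood and a well-chosen penalty, MAP denoising is always within 3 dB of the optimum. This is the exact worst case in every dimension for the heavy-tailed noises of Proposition 3, and in the high-dimensional limit for exponential power noise with $0<\beta<3$, $\beta\ne2$. Under the assumptions of Proposition 5, no essentially different separable data term has a bounded loss.

These are worst-case statements, and particular signal distributions may lose much less. The penalty of Proposition 1 need not be tractable, and we give no rate of convergence in Proposition 4. For $\beta\ge3$ the uniform integrability used in Lemma 1 fails, and we obtain only $1<\Gamma_K\le2$ for $K\ge2$.

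## References

[1] M. Advani and S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. In *Advances in Neural Information Processing Systems*, 2016.

[2] Y. Blau and T. Michaeli. The perception-distortion tradeoff. In *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 2018.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[4] A. Figalli, Y.-H. Kim, and R. J. McCann. When is multidimensional screening a convex program? *J. Econom. Theory*, 146:454–478, 2011.

[5] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Processing*, 59:2405–2410, 2011.

[6] R. Gribonval and M. Nikolova. On Bayesian estimation and proximity operators. *Appl. Comput. Harmon. Anal.*, 50:49–72, 2021. arXiv:1807.04021.

[7] D. Leporini and J.-C. Pesquet. Wavelet thresholding for a wide class of noise distributions. In *Proc. European Signal Processing Conference*, 1998.

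[8] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Informat. Theory*, 64:6967–6978, 2018.

[9] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai. On information rates for mismatched decoders. *IEEE Trans. Informat. Theory*, 40:1953–1967, 1994.

[10] M. Nikolova. Model distortions in Bayesian MAP reconstruction. *Inverse Probl. Imaging*, 1:399–422, 2007.

[11] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In *Proc. IEEE Int. Conf. Computer Vision*, 2011.

[12] C. Villani. *Optimal Transport: Old and New*, Chapter 5. Springer, 2009.
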